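# ACTIONS CALIBRATE, EXPANSION OBSTRUCTS: BLIND GAUGE CLOSURE IN EQUIVARIANT WORLDS

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that never observes its pose can still come to know it, by choosing actions that send most initial poses to the same place. We determine when this is possible in an equivariant world. For poses in any compact connected Lie group, a $C^1$-open and dense set of worlds splits in two. Either one open-loop plan drives the Bayes risk to zero exponentially, or the body-frame derivatives expand volume along a dominated subspace and the time-averaged risk of every plan has a positive floor. On spheres of dimension at least two no genericity is needed: volume preservation and antipodal symmetry are the only obstructions. On the circle we compute the optimal exponent as a linear program over pairs of poses. For the controlled circle of Anonymous (2027), the optimal risk at horizon $H$ is $\Theta((8600/12659)^H)$, and a unit action turning at constant speed attains this order. No result assumes that an action can be undone.

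## 1 Introduction

An equivariant latent pose may differ from the physical pose by an unknown gauge. Anonymous (2027) shows that this gauge can survive exact optimization and gives two ways to remove it: an observable section and an external cross-link. Their Theorem H.1 treats a controlled circle where neither is available. The initial pose is uniform and independent of the observation, and every action sequence has Bayes risk at least $(8600/12659)^H$ at horizon $H$. They claim neither that this bound is sharp nor that a floor persists as $H$ grows. We ask what happens when the actions are *chosen* to remove the gauge. Can acting replace calibration, and at what rate?

**What existing guarantees cover.** Sensorless manipulation orients polygons and polyhedra using particular contact mechanics (Goldberg, 1993; Berretty et al., 2002). Random circle maps synchronize under weak assumptions (Antonov, 1984; Malicet, 2017). In higher dimensions, synchronization is known under contraction hypotheses and for open sets of examples (Homburg, 2018; Gelfert & Salcedo, 2024). These results neither classify the equivariant worlds that admit a successful plan nor identify the best rate.

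Equivariance makes both questions tractable. Rotating an action has the same effect on the risk as rotating the pose distribution, so a planner can insert arbitrary symmetries between steps. Averaging over those symmetries then forces rigidity whenever two poses cannot be brought together.

**Contributions.**

1. On every compact connected Lie group, we characterize the worlds with a robust risk floor. Every other world is a limit of worlds that calibrate robustly and exponentially (Theorem 4.2).
2. On spheres, we give a necessary and sufficient condition that covers every world (Theorem 5.1).
3. On the circle, we determine the optimal exponent (Theorem 6.1) and show that the bound of Anonymous (2027) is sharp up to a constant (Corollary 6.2).

## 2 Setup: Worlds, Plans, and Blind Risk

Let a compact connected Lie group $G$ act transitively by isometries on a Riemannian manifold $X$ of dimension $n\ge1$, with distance $d$ and normalized volume $\lambda$. We use two cases: $X=G$ with left multiplication and a bi-invariant metric, and $X=S^n$ with $G=\mathrm{SO}(n+1)$.

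An action $a$ moves the pose by a diffeomorphism $F_a$, and equivariance means $F_{ga}=gF_ag^{-1}$. Accordingly, a *world* is a nonempty compact set $\mathcal F\subset\mathrm{Diff}^1(X)$ closed under conjugation by $G$. A *plan* is a sequence $F_1,F_2,\ldots$ in $\mathcal F$, fixed in advance. Put $\Phi_t=F_t\cdots F_1$ and $Q_t=\Phi_t(Q_0)$, where $Q_0\sim\lambda$. The *blind risk* is

$$R(\Phi)=\iint d(\Phi q,\Phi q')^2\,d\lambda(q)\,d\lambda(q').$$

For a Euclidean target $Y(Q_t)$, the squared-loss Bayes risk is half the mean squared distance between two independent copies. It is therefore within constant factors of $R(\Phi_t)$ whenever $Y$ is a bi-Lipschitz embedding. This includes the four-harmonic risk $R_H^*(a)$ of Anonymous (2027).

**Definition 2.1 (Calibration and floors).** A world *calibrates* if some plan satisfies $R(\Phi_t)\le Ce^{-ct}$ for all $t$, with $c>0$. It has a *floor* if there is $r_0>0$ such that every plan satisfies

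$$\liminf_{H\to\infty}\frac1H\sum_{t=1}^H R(\Phi_t)\ge r_0 .$$

Exponential decay is the fastest possible order. If all one-step Jacobians are at most $J$, the law of $Q_t$ dominates $J^{-t}\lambda$, so $R(\Phi_t)\ge J^{-t}R(\mathrm{id})$.

**Relation to closure.** For $X=G$, some point $U_t$ determined by the plan satisfies $\mathbb E\,d(Q_t,U_t)^2\le R(\Phi_t)$. The gauge $C_t=Q_t^{-1}U_t$ then obeys $\mathbb E\,d(C_t,e)^2\le R(\Phi_t)$. A calibrating plan thus gives point gauge closure with exponentially small error and a constant invariant code.

**Words.** A *word* of length $t$ is a map $g_tF_tg_{t-1}\cdots F_1g_0$ with $g_i\in G$ and $F_i\in\mathcal F$. Since $Fg=g(g^{-1}Fg)$, each word is a plan followed by one isometry, and extending the word extends the plan. Words and plans therefore achieve the same risks.

**Averaging.** For every Borel $E\subset X$ and $F\in\mathcal F$, the function $g\mapsto\lambda(F(gE))$ is continuous and

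$$\int_G\lambda(F(gE))\,dg=\lambda(E).\tag{1}$$

Both facts follow from $\lambda(F(gE))=\int_E|\det dF(gx)|\,d\lambda(x)$, because the absolute Jacobian has mean one.

## 3 Pairs and one contraction suffice

Call a pair $(x,y)$ *mergeable* if $\inf_w d(wx,wy)=0$, the infimum running over words. Consider two conditions.

- **(M)** Every pair is mergeable.
- **(C)** Some word has a derivative of operator norm less than one at some point.

**Lemma 3.1 (Calibration criterion).** *Under* (C), *there is $r>0$ such that all pairs at distance less than $r$ are mergeable, and the non-mergeable pairs form a closed set that every word maps into itself. Under* (M) *and* (C), *the world calibrates.*

*Proof idea.* The contraction maintains a small trap. Finitely many words suffice to bring any pose into it, and a greedy choice captures a fixed fraction of the remaining mass. See Appendix A. □

This adapts the pair criterion for automata (Černý, 1964) and the combination of proximality with local contraction in random dynamics (Gelfert & Salcedo, 2024). The work of the next two sections is to derive (M) and (C), and to show what happens when they cannot be arranged.

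## 4 The robust boundary on compact groups

Let $X=G$ and fix $k\ge1$. A tuple $f=(f_1,\ldots,f_k)\in\mathrm{Diff}^1(G)^k$ generates the world of all conjugates of its entries by left translations. Identify tangent spaces with the Lie algebra by left translation, and write $A_F(x)$ for the resulting *body-frame derivative*. Put

$$\mathcal A=\{A_{f_i}(x):x\in G,\ 1\le i\le k\}\subset\mathrm{GL}_n(\mathbb R).$$

Left translations have body-frame derivative $I$ and move any point to any other. Hence the derivatives of words of length $t$ are exactly the products of $t$ members of $\mathcal A$. Write $\sigma_1\ge\cdots\ge\sigma_n$ for singular values.

**Definition 4.1 (Dominated expansion).** The tuple $f$ has *dominated expansion* if there are $1\le\ell<n$ and $C,c>0$ such that every product $P$ of $t\ge1$ members of $\mathcal A$ satisfies

$$\sigma_{\ell+1}(P)\le Ce^{-ct}\sigma_\ell(P),\qquad \sigma_1(P)\cdots\sigma_\ell(P)\ge e^{ct}.\tag{2}$$

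Let $\mathcal E$ be the set of these tuples, and let $\mathcal C$ be the set of tuples satisfying (M) and (C).

**Theorem 4.2 (Calibration–expansion dichotomy).** *For every compact connected Lie group of positive dimension, $\mathcal C$ and $\mathcal E$ are disjoint open sets whose union is dense in $\mathrm{Diff}^1(G)^k$. Every world in $\mathcal C$ calibrates, and every world in $\mathcal E$ has a floor. In particular,*

$$\boxed{\ \text{all worlds near }f\text{ have a floor}\iff f\text{ has dominated expansion.}\ }$$

*Proof idea.* Under dominated expansion, only an exponentially small volume of poses can follow a given trajectory for most of the time. This gives the floor. Without it, a theorem of Bochi & Morris (2015) lets a small perturbation create a contraction. A second perturbation makes the one-step images of every distant relative pose cover an open set. If (M) still failed, identity (1) would produce a nowhere dense invariant set of such relative poses, which is impossible. Appendix B gives the proof. □

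The obstruction depends only on the set $\mathcal A$, and not on where each derivative occurs. It is absent if some action is idle or can be undone, because $I$ is then a product of members of $\mathcal A$. In particular $\mathcal C$ is nonempty for every group.

A hyperbolic automorphism of the two-torus lies in $\mathcal E$, and so do all its small perturbations. A floor can therefore persist even when the dynamics no longer preserves the uniform prior.

## 5 The exact boundary on spheres

When the pose is a direction, the planner can also rotate about it. This extra freedom removes both the expansion obstruction and the need for genericity.

**Theorem 5.1 (Two obstructions on spheres).** *Let $X=S^n$ and $G=\mathrm{SO}(n+1)$, with $n\ge2$. A world calibrates if and only if*

1. *some $F\in\mathcal F$ does not preserve $\lambda$, and*
2. *some $F\in\mathcal F$ does not commute with $x\mapsto-x$.*

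*If either condition fails, $R$ is bounded below by a positive constant over all plans and horizons.*

*Proof idea.* Rotations about a point equalize singular values, so a Jacobian below one gives (C). If (M) fails, let $\delta$ be the least non-mergeable distance. Identity (1) forces every action to map $\delta$-balls onto $\delta$-balls. For $\delta<\pi$ this makes every action an isometry, and $\delta=\pi$ is antipodal symmetry. See Appendix C. □

Thus the rotated copies of a single diffeomorphism suffice, however strongly it stretches the sphere and however slightly it violates the two conservation properties.

## 6 The exact rate on the circle

Let $X=\mathbb T=\mathbb R/2\pi\mathbb Z$, and suppose all actions preserve orientation. If a nontrivial rotation commutes with every action, it preserves the law of $Q_t$, and the risk stays bounded below. Call the world *asymmetric* if there is no such rotation.

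Let $\mathcal R_H$ be the minimum of $R(\Phi_H)$ over plans. Call a probability measure $\mu$ on triples $(F,x,y)\in\mathcal F\times\mathbb T^2$ *balanced* if the gaps $y-x$ and $F(y)-F(x)$ have the same law.

**Theorem 6.1 (Two-pose formula).** *In every asymmetric world,*

$$\lim_{H\to\infty}-\frac1H\log\mathcal R_H=\rho:=\max_{\mu\ \mathrm{balanced}}\ \min\left\{\int\log F'(x)\,d\mu,\ -2\int\log F'(y)\,d\mu\right\},$$

*and $\rho>0$. Every smaller exponent is achieved at all times by repeating one word.*

*Proof idea.* Small risk needs a repelling trajectory $x$, which empties the tail of the distribution, and an attracting trajectory $y$, which compresses its bulk. Balance records that the same actions must drive both. Conversely, a balanced pair can be closed into two fixed points. An occasional correction then sweeps the rest of the circle into the attracting one. See Appendix D.1. □

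The density bound of Anonymous (2027) corresponds to $\rho\le\log\max F'$. The formula also gives $\rho\le-2\log\min F'$, and both inequalities can be strict at once. Suppose the world is generated by one $F$ whose derivative has a unique maximizer $x$ and minimizer $y$, with $F'(x)F'(y)^2=1$ and $F(y)-F(x)\ne y-x$. Equality would force $\mu$ onto rotated copies of $(F,x,y)$, and such a measure is not balanced.

In their particular world, however, the density bound has the right order. An action $a=re^{i\phi}$, with $1/5\le r\le1$, acts there by

$$F_a(\theta)=\theta+\tfrac{19}{50}r\sin(\phi-\theta)+\tfrac{43}{200}r^2\sin 2(\phi-\theta).\tag{3}$$

**Corollary 6.2 (The controlled-circle bound is sharp).** *Let $\omega=57\sqrt{7035}/17200\approx0.278$ and $a^\star_t=e^{it\omega}$. There is $C$ such that, for all $H$,*

$$\left(\frac{8600}{12659}\right)^H\le\min_aR_H^*(a)\le R_H^*(a^\star)\le C\left(\frac{8600}{12659}\right)^H .$$

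Appendix D.2 gives the proof. The turning matters: a constant unit action has two attracting fixed points, with slopes $0.19$ and $0.95$, so its risk does not tend to zero.

## 7 Related work

**Gauges in world models.** Anonymous (2027) supplies the closure notion, the blind Bayes problem and the lower bound in Corollary 6.2. Zhang et al. (2026) use action excitation to identify a representation from observed transitions, up to a global orthogonal map. Our plans use no observations and concentrate the physical state itself.

**Sensorless manipulation and automata.** Reducing pose uncertainty by open-loop actions goes back at least to Erdmann & Mason (1988). Goldberg (1993) orients polygons up to symmetry, and the arc-shrinking step in Appendix D.1 follows his idea. A finite permutation group is called synchronizing if, together with any non-permutation, it generates a constant map (Araújo et al., 2017). Theorem 5.1 is a continuous counterpart in which every map remains invertible.

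**Synchronization of random maps.** Malicet (2017) proves exponential local contraction for random circle homeomorphisms with no common invariant measure. Homburg (2018) constructs open sets of synchronizing systems on compact manifolds. Theorem 4.2 describes an open dense set of all finitely generated equivariant worlds on a group, and Theorem 6.1 optimizes over all plans. Balanced measures are a discrete version of the holonomic measures of Mañé (1996).

**Domination and rigidity.** The alternative between sinks or sources and dominated splittings is classical for a single generic diffeomorphism (Bonatti et al., 2003). We use its matrix counterparts as known results, and our volume estimate is of the type in Bowen & Ruelle (1975). What Theorem 4.2 adds is the passage from a local sink to concentration of the entire prior, together with the matching floor. Rigidity from one preserved distance follows the theme of Beckman & Quarles (1953). Kwakkel & Tal (2013) study groups of homeomorphisms of $S^2$ containing the rotations, a setting in which inverses are available.

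## 8 Limitations and conclusion

The planner knows the dynamics, which is deterministic, and calibrates relative to the frame in which actions are issued. Density in Theorem 4.2 is in the $C^1$ topology. Its floor concerns time averages and does not rule out a plan tailored to one deadline. We do not know whether dominated expansion can occur on $\mathrm{SO}(3)$; if it cannot, generic worlds on that group all calibrate. The optimal exponent is determined only on the circle.

Within this scope, action is a third source of approximate closure, alongside sections and cross-links. On a compact connected Lie group its only robust obstruction is dominated expansion.

## A Proof of the calibration criterion

*Proof of Lemma 3.1.* Fix $o\in X$. After composing with isometries, (C) gives a word $S$ that fixes $o$ and has $\|dS\|\le\theta<1$ on a closed ball $\bar B(o,r)$. A pair at distance at most $r$ can be moved so that its first point is $o$, and $S$ then shrinks its distance by the factor $\theta$. Repeating shows that the pair is mergeable.

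The mergeable pairs are therefore $\bigcup_w\{(x,y):d(wx,wy)<r\}$, an open set. If a word sends a pair to a mergeable pair, the original pair is mergeable. This proves the first assertion.

Assume (M) as well. By compactness there are words $w_1,\ldots,w_m$, which we may take to fix $o$, such that

$$\min_i d(w_ix,w_io)<r\qquad\text{for every }x.\tag{4}$$

Let $\Lambda\ge1$ bound their Lipschitz constants. Choose $p\ge1$ with $\theta^p\Lambda\le1/2$, and put

$$\Psi_i=S^pw_i,\qquad r'=r/\Lambda,\qquad W(x)=\min\{d(x,o),r'\}^2 .$$

If $d(x,o)\le r'$, every $\Psi_i$ at least halves the distance to $o$. Otherwise $W(x)=r'^2$ is maximal, and by (4) some $\Psi_i$ sends $x$ within $\theta^pr\le r'/2$ of $o$. In both cases

$$\frac1m\sum_iW(\Psi_ix)\le\Big(1-\frac3{4m}\Big)W(x).$$

So for any current pose law, some $\Psi_i$ reduces the mean of $W$ by this factor. Choose such a block repeatedly. Since $R(\Phi)\le C\int W\circ\Phi\,d\lambda$, the risk decays exponentially at the ends of blocks. The blocks have bounded length and the actions are uniformly Lipschitz, so intermediate times lose only a constant factor. □

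**Persistence.** For a world generated by a tuple $f$, the bound $\|dS\|<1$ on $\bar B(o,r)$ and condition (4) both survive small $C^1$ perturbations of $f$. Hence (C) is an open condition with a locally uniform radius $r$, and the conjunction of (M) and (C) is open.

## B Proof of the robust boundary

### B.1 Results used

For compact $\mathcal A\subset\mathrm{GL}_n(\mathbb R)$, let $\check\varrho(\mathcal A)$ be the infimum of $\|P\|^{1/t}$ over $t\ge1$ and products $P$ of $t$ members. Call $\mathcal A$ *$\ell$-dominated* if the first inequality in (2) holds for some $C,c>0$. Let $\ell(\mathcal A)$ be the least such index, or $n$ if there is none. Write $\mathbf m(\cdot)$ for the least singular value.

**(BG)** (Bochi & Gourmelon, 2009.) Being $\ell$-dominated is open in the Hausdorff metric. If $\mathcal A$ is $\ell$-dominated, every bi-infinite sequence in $\mathcal A$ has an invariant splitting $\mathbb R^n=E_t\oplus E_t'$ with $\dim E_t=\ell$. Its angles are bounded below, and products $P$ of $t$ consecutive factors satisfy $\|P|_{E'}\|\le Ce^{-ct}\,\mathbf m(P|_E)$. The constants do not depend on the sequence.

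**(BM)** (Bochi & Morris, 2015.) In the Hausdorff metric,

$$\liminf_{\mathcal B\to\mathcal A}\check\varrho(\mathcal B)=\check\varrho\big(\wedge^{\ell(\mathcal A)}\mathcal A\big)^{1/\ell(\mathcal A)}.$$

**(F)** (Franks, 1971.) For every $C^1$ neighbourhood $\mathcal U$ of a diffeomorphism $F$ there is $\varepsilon>0$ with the following property. Take a finite set, a neighbourhood $U$ of it, and linear maps within $\varepsilon$ of $dF$ at its points. Then some member of $\mathcal U$ has these derivatives and agrees with $F$ on the finite set and outside $U$.

By Appendix A, $\mathcal C$ is open and its worlds calibrate. The second inequality in (2) says that $\check\varrho(\wedge^\ell\mathcal A)>1$. If $\mathcal A$ is $\ell$-dominated, then $\wedge^\ell\mathcal A$ is $1$-dominated, so (BM) makes $\check\varrho$ lower semicontinuous there. Together with (BG), this shows that $\mathcal E$ is open.

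### B.2 Dominated expansion gives a floor

**Step 1: few poses follow a given trajectory.** Let $f\in\mathcal E$. Inner products that make the splittings in (BG) orthogonal are uniformly equivalent to the original one. In them, the top $\ell$ singular values of a long product are those on $E$. By (2), we can therefore fix $L$ such that every block $P$ of $L$ consecutive factors satisfies

$$\|P|_{E'}\|\le\tfrac14\mathbf m(P|_E),\qquad|\det P|_E|\ge4.$$

We claim there are $\delta,C>0$ such that, for every plan, $z\in G$ and $N$, the set

$$Z=\{q:d(\Phi_{jL}q,\Phi_{jL}z)\le\delta\text{ for }0\le j\le N\}$$

satisfies

$$\lambda(Z)\le C2^{-N}.\tag{5}$$

Use the charts $v\mapsto\Phi_{jL}(z)\exp v$. Extend the derivative sequence along $z$ arbitrarily to a bi-infinite sequence in $\mathcal A$. Let $\pi_j,\pi_j'$ be the projections of its splitting at time $jL$. Given $\varepsilon>0$, compactness of the set of length-$L$ words gives a uniform $\delta$ such that the $j$th block map, on the $\delta$-ball, is its derivative $P_j$ plus an $\varepsilon$-Lipschitz map.

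In the initial chart, let $Z_0$ be the intersection of $Z$ with a translate of $E_0$. Let $Z_j$ be its image in the $j$th chart. We show inductively that every difference $v$ of two points of $Z_j$ satisfies $|\pi_j'v|\le|\pi_jv|$. This holds for $j=0$. If it holds at $j$, the next difference is $v^+=P_jv+\xi$ with $|\xi|\le2\varepsilon|\pi_jv|$. The projections and the maps $P_j^{-1}$ are uniformly bounded. So, for $\varepsilon$ small enough,

$$|\pi_{j+1}'v^+|\le|\pi_{j+1}v^+|,\qquad|P_j^{-1}\pi_{j+1}v^+|\ge2^{-1/\ell}|\pi_jv|.$$

The first inequality continues the induction. The second shows that $\pi_jZ_j$ is a $2^{1/\ell}$-Lipschitz image of $P_j^{-1}\pi_{j+1}Z_{j+1}$. Hence

$$\mathrm{vol}_\ell(\pi_jZ_j)\le\tfrac24\,\mathrm{vol}_\ell(\pi_{j+1}Z_{j+1}).$$

The set $\pi_NZ_N$ has bounded diameter, so $\mathrm{vol}_\ell(Z_0)\le C2^{-N}$. Integrating over translates of $E_0$ proves (5).

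**Step 2: few poses follow it most of the time.** Partition $G$ into $K$ Borel cells of diameter at most $\delta$. Fix $q'$ and put

$$I(q)=\{0\le j\le N:d(\Phi_{jL}q,\Phi_{jL}q')>\delta/2\}.$$

Suppose two points have the same set $I$ and visit the same cells at the times in $I$. Then they are within $\delta$ of each other at all $N+1$ block times. By (5),

$$\lambda\{q:|I(q)|\le\eta N\}\le C2^{-N}\sum_{i\le\eta N}\binom{N+1}{i}K^i .$$

For a small fixed $\eta>0$, the right side tends to zero, uniformly in the plan and in $q'$. Integrating over $q'$ gives $\sum_{j=0}^NR(\Phi_{jL})\ge\eta N\delta^2/8$ for large $N$. The world has a floor with $r_0=\eta\delta^2/(8L)$. In particular, $\mathcal C\cap\mathcal E=\varnothing$.

### B.3 Every other world is a limit of calibrating worlds

**Step 1: create a contraction.** Let $f\notin\mathcal E$ and $\ell=\ell(\mathcal A)$. Then $\check\varrho(\wedge^\ell\mathcal A)\le1$. For $\ell<n$ this follows from the definition of $\mathcal E$. For $\ell=n$ it holds because absolute Jacobians have mean one.

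By (BM), for every $\varepsilon>0$ some $\mathcal B$ within $\varepsilon$ of $\mathcal A$ has $\check\varrho(\mathcal B)<1+\varepsilon$. After dividing by $1+\varepsilon$, we obtain finitely many matrices within $O(\varepsilon)$ of $\mathcal A$ whose product has norm below one. Each is close to some $A_{f_i}(x)$, and we may move these points $x$ slightly to make them distinct. By (F), a small perturbation of $f$ has all these matrices as derivatives. We may thus assume (C). Fix a radius $r$ for which Lemma 3.1 holds throughout a neighbourhood of this tuple.

**Step 2: make relative poses move in every direction.** Write $F=f_1$. The pair $(x,xz)$ has relative pose $z$, and its image has relative pose

$$T_x(z)=F(x)^{-1}F(xz).$$

In body frames, the derivative of $x\mapsto T_x(z)$ is $A_F(xz)\mathrm{Ad}_z^{-1}-\mathrm{Ad}_{T_x(z)}^{-1}A_F(x)$. It is invertible exactly when

$$N_F(x,z)=A_F(x)-\mathrm{Ad}_{T_x(z)}A_F(xz)\mathrm{Ad}_z^{-1}$$

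is invertible.

Choose distinct small reals $s_0,\ldots,s_n$. The monic polynomial $s\mapsto\det(N_F(e,z)+sI)$ has degree $n$, so it cannot vanish at all of them. By compactness in $z$, there is a neighbourhood $U$ of $e$, of diameter less than $r$, such that for any $x_0,\ldots,x_n\in U$ and any $z$, some $N_F(x_j,z)+s_jI$ is invertible.

Take distinct $x_j\in U$. Use (F) inside $U$ to add $s_jI$ to the derivative at $x_j$, keeping the value there fixed. If $d(e,z)\ge r$, then $x_jz\notin\bar U$, so the perturbation adds exactly $s_jI$ to $N_F(x_j,z)$. For the perturbed map, the inverse function theorem gives

$$\{T_x(z):x\in G\}\text{ has nonempty interior whenever }d(e,z)\ge r.\tag{6}$$

**Step 3: all pairs are now mergeable.** Let $D$ be the set of $z$ for which $(e,z)$ is not mergeable in the perturbed world. It is closed, avoids $B(e,r)$, and satisfies $T_xD\subset D$ for all $x$.

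Suppose $D\neq\varnothing$. By (6), its interior $O$ is nonempty. Each $T_x$ is a homeomorphism, so $T_xO\subset O$. By (1), the continuous function $\lambda(T_xO)=\lambda(F(xO))$ has mean $\lambda(O)$. It therefore equals $\lambda(O)$ for every $x$. The open set $O\setminus T_x\bar O$ is then null, hence empty, and so $T_x\bar O=\bar O$.

Every $T_x$ thus preserves the boundary of $\bar O$. This boundary lies in $D$, is nowhere dense, and is nonempty because $G$ is connected. That contradicts (6). Hence (M) holds, and $f$ lies in the closure of $\mathcal C$.

The boxed equivalence follows. A tuple in the open set $\mathcal E$ has a neighbourhood of worlds with floors, and every other tuple is a limit of calibrating ones. This proves Theorem 4.2. □

## C Proof of the boundary on spheres

*Proof of Theorem 5.1.* If all actions preserve $\lambda$, then $R(\Phi_t)=R(\mathrm{id})$. If all commute with the antipodal map, the law of $Q_t$ is antipodally symmetric. Then $R(\Phi_t)\ge\pi^2/4$, because $s^2+(\pi-s)^2\ge\pi^2/2$. Now assume both conditions of the theorem. By Lemma 3.1 it suffices to prove (C) and (M).

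**Step 1: contraction.** Some action has absolute Jacobian less than one at some point. Compose it with rotations so that it fixes that point. The stabilizer acts on the tangent space as $\mathrm{SO}(n)$. By singular value decomposition, we may therefore make the derivative a diagonal matrix $A$, possibly with a negative entry. Let $P\in\mathrm{SO}(n)$ be a signed cyclic permutation of the axes. Then $(PA)^n=\pm(\det A)I$ is the derivative of a word, which proves (C).

**Step 2: a non-mergeable pair forces balls to be preserved.** Suppose (M) fails. Mergeability depends only on distance, so by Lemma 3.1 there is a least non-mergeable distance $\delta>0$. If $\delta=\pi$, every action preserves antipodal pairs, contrary to assumption. Thus $\delta<\pi$.

Fix $F\in\mathcal F$. It sends pairs at distance $\delta$ to pairs at distance at least $\delta$. The connected open ball $B(Fx,\delta)$ therefore meets $F(B(x,\delta))$ and misses its boundary, so

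$$B(Fx,\delta)\subset F(B(x,\delta)).$$

By (1), the two sides have equal measure for every $x$. The right side is open, so it lies in the closure of the left side, and hence in the interior of that closure. The two sets are equal. In particular, $F$ maps the $\delta$-sphere about $x$ onto the $\delta$-sphere about $Fx$.

**Step 3: such a map preserves volume.** Suppose first that $\delta\ne\pi/2$, and put $\kappa=|\cot\delta|>0$. Choose normal coordinates at $x$ and $Fx$ in which $dF(x)=\mathrm{diag}(\sigma_1,\ldots,\sigma_n)$, and fix $i\ne j$. Exactly two $\delta$-spheres pass through the origin with normal $e_j$. Writing $z'$ for the other coordinates, they are locally

$$z_j=\pm\tfrac\kappa2|z'|^2+O(|z'|^3).$$

The map $F$ sends them to the two spheres with the same equations at $Fx$.

Take points $p_\pm=se_i\pm(\kappa s^2/2+O(s^3))e_j$ on them, and let $s\to0$. Since $F$ is $C^1$,

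$$F(p_+)-F(p_-)=\sigma_j\kappa s^2e_j+o(s^2),\qquad F(p_\pm)=\sigma_ise_i+o(s).$$

By the second relation and the equations of the image spheres, the $j$th coordinates of $F(p_\pm)$ differ in absolute value by $\sigma_i^2\kappa s^2+o(s^2)$. Hence $\sigma_j=\sigma_i^2$. Exchanging $i$ and $j$ gives $\sigma_i=\sigma_j=1$, so $F$ preserves $\lambda$.

If $\delta=\pi/2$, then $F$ preserves orthogonality in both directions. It therefore preserves antipodal pairs and great subspheres, and induces a collineation of $\mathbb{RP}^n$. Since $n\ge2$, the fundamental theorem of projective geometry shows that this collineation comes from a linear map. That map preserves orthogonality, so it is a multiple of an orthogonal map $U$. By continuity $F=\pm U$, which again preserves $\lambda$.

Every action now preserves $\lambda$, a contradiction. So (M) holds. □

## D Proofs of the circle rates

### D.1 The two-pose formula

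*Proof of Theorem 6.1.* Balanced measures form a nonempty weakly compact set, so the maximum defining $\rho$ is attained.

**Step 1: no plan beats $\rho$.** The density of $\Phi_\#\lambda$ lies between $1/\max\Phi'$ and $1/\min\Phi'$. The upper bound shows that a ball of radius $\frac\pi2\min\Phi'$ has mass at most $1/2$. Consequently

$$R(\Phi)\ge\frac{\pi^2}{3\max\Phi'},\qquad R(\Phi)\ge\frac{\pi^2}8(\min\Phi')^2.$$

Take an optimal plan at horizon $H$. Let $x_t,y_t$ be the trajectories of a maximizer and a minimizer of $\Phi_H'$, and let $\mu_H$ be the empirical law of $(F_{t+1},x_t,y_t)$ for $0\le t<H$. The chain rule gives

$$-\frac1H\log\mathcal R_H\le\min\left\{\int\log F'(x)\,d\mu_H,\ -2\int\log F'(y)\,d\mu_H\right\}+O(1/H).$$

The two gap laws under $\mu_H$ differ by $O(1/H)$ in total variation, so every weak limit is balanced. The upper limit of the left side is therefore at most $\rho$.

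**Step 2: control of arcs.** Fix $z\in(0,2\pi)$. For each lifted action, $x\mapsto F(x+z)-F(x)$ has mean $z$. By asymmetry it is nonconstant for some action. The lengths reachable in one step from an arc of length $z$ thus form an interval $[\varphi(z),\psi(z)]$ with $\varphi(z)<z<\psi(z)$.

Both functions are continuous and nondecreasing. The lengths reachable in $t$ steps form $[\varphi^t(z),\psi^t(z)]$, and these endpoints tend to $0$ and $2\pi$. Two facts follow.

(i) Some word maps any given proper closed arc into any given open arc.

(ii) For each compact $K\subset(0,2\pi)$, words of bounded length send any ordered pair with gap in $K$ exactly to any other such pair.

**Step 3: close balanced pairs into fixed points.** Let $\mathcal K\subset\mathbb R^2$ be the closure of the set of $(a,b)$ for which some word $\Psi$, of length $L\ge1$, fixes distinct points $x,y$ with

$$\log\Psi'(x)\ge aL,\qquad-\log\Psi'(y)\ge bL.$$

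Decreasing a coordinate preserves membership in $\mathcal K$. The set is also convex, since (ii) joins high powers of two such words at bounded cost.

Let $M>1>m$ be the extreme one-step derivatives. Compose an action with a rotation so that it fixes a point $x$ of slope $M$. Its lifted displacement is positive just after $x$ and negative just before $x+2\pi$. So it has another fixed point of slope at most one, and $(\log M,0)\in\mathcal K$. In the same way $(0,-\log m)\in\mathcal K$. Thus $\mathcal K$ contains a point with both coordinates positive, and it contains $(s,-s)$ for all $s\in[\log m,\log M]$.

Let $\mu$ be balanced. Disintegrating it over the gap gives a stationary Markov chain $(F_t,x_t,y_t)$ with marginal $\mu$ and

$$y_{t+1}-x_{t+1}=F_t(y_t)-F_t(x_t).$$

Inserting rotations turns each finite piece of a sample path into a word. By Birkhoff's theorem, the averages of $(\log F_t'(x_t),-\log F_t'(y_t))$ converge almost surely.

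If the initial gap is zero, it stays zero, and the limit is one of the points $(s,-s)$ above. Otherwise, by Poincaré recurrence, the gap almost surely returns infinitely often to a compact subset of $(0,2\pi)$. At those times (ii) closes the pair at bounded cost. In both cases the limit lies in $\mathcal K$. Taking expectations in this closed convex set gives

$$\left(\int\log F'(x)\,d\mu,\ -\int\log F'(y)\,d\mu\right)\in\mathcal K.\tag{7}$$

**Step 4: collect the rest of the circle.** Let $(a,b)\in\mathcal K$, with $0<a'<a$ and $0<b'<b$. Choose a word $\Psi$ of length $L$ and disjoint closed arcs $I,J$, centred at two of its fixed points, such that $\Psi'\ge e^{a'L}$ on $I$ and $\Psi'\le e^{-b'L}$ on $J$. Then $\Psi^{-1}I\subset I$ and $\Psi J\subset J$. By (i), choose a word $w$ with $w(\mathbb T\setminus I)\subset J$. Put $B=w\Psi^p$.

The word $B$ maps $J$ into itself with derivative at most $\beta=C_0e^{-b'Lp}$. Its inverse maps $\mathbb T\setminus J$ into $I\subset\mathbb T\setminus J$ with derivative at most $\alpha=C_0e^{-a'Lp}$. Here $C_0$ does not depend on $p$. Take $p$ large enough that $\alpha,\beta<1$.

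Now $\lambda\{q:B^jq\notin J\}\le\alpha^j$, and $B$ contracts $J$ toward a fixed point. Splitting according to the first entry time into $J$ gives

$$R(B^s)\le C_B\sum_{j=0}^s\alpha^j\beta^{2(s-j)}\le C_B(s+1)\max\{\alpha,\beta^2\}^s.\tag{8}$$

The length of $B$ is $pL+O(1)$, and intermediate times lose only a constant factor. Letting $p\to\infty$ and $(a',b')\to(a,b)$ shows that repeated words achieve every exponent below $\min\{a,2b\}$.

Since $\mathcal K$ has a point with positive coordinates, Step 1 now gives $\rho>0$. The point (7) of a maximizing $\mu$ therefore has positive coordinates. Applying Step 4 to it completes the proof. □

### D.2 The controlled circle

*Proof of Corollary 6.2.* Put $M=12659/8600$. Theorem H.1 of Anonymous (2027) states that $R_H^*(a)\ge2M^{-H}-M^{-2H}$ for every action sequence. This gives the lower bound.

Under $a^\star$, use the moving coordinate $u_t=t\omega-\theta_t$, which preserves distances. By (3), it evolves under the fixed diffeomorphism

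$$B(u)=u+\omega-h(u),\qquad h(u)=\sin u\,\Big(\frac{19}{50}+\frac{43}{100}\cos u\Big).$$

We have $h'(u)=0.86\cos^2u+0.38\cos u-0.43$. At $u_*=\arccos(-19/86)$, substitution gives $h(u_*)=\omega$ and $B'(u_*)=M$.

There is exactly one other fixed point. Since $|\omega-h|<2\pi$, fixed points solve $h=\omega$. On $[\pi,2\pi]$ we have $h\le0.05<\omega$. On $[0,\pi]$, the function $h$ increases from zero, decreases, and then increases to $h(\pi)=0$. The point $u_*$ lies on the middle branch, and the last branch contains no solution. Since $h'>1/2$ on $[0,\pi/6]$ and $h(\pi/6)>0.37>\omega$, the first branch contains one solution $u_0$, with $0<B'(u_0)<1/2$.

Choose an arc $J$ centred at $u_0$ on which $B'\le1/2$. As there are only two fixed points, the arcs $B^{-j}(\mathbb T\setminus J)$ shrink to $u_*$. Their largest distances $e_j$ from $u_*$ eventually satisfy $e_{j+1}\le M^{-1}e_j(1+Ce_j)$. So $e_j$ decays geometrically, $\prod_j(1+Ce_j)$ converges, and $e_j\le C'M^{-j}$.

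The first-entry estimate (8) now applies with $\alpha=M^{-1}$ and $\beta=1/2$. Because $M<4$,

$$R(B^H)\le C\sum_{j=0}^HM^{-j}4^{-(H-j)}=O(M^{-H}).$$

The four-harmonic risk is at most a constant multiple of $R$, which gives the upper bound. □
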